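\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{sciabstract}{\begin{quote} \bf}{\end{quote}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correcting Smooth Measurement Error with an Instrument That Is Active for Only Part of the Day}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{sciabstract}
Step counts have been proposed as a functional instrument for error-prone activity intensity, through a concurrent first-stage model. Such an instrument says nothing about the hours in which no steps are taken, and two-step regression calibration can then be inconsistent. We determine how much can be recovered by any method. We assume that time is periodic, that the instrument is relevant on one arc of the day, and that the part of the covariate it leaves unexplained has uncorrelated Fourier coefficients with polynomially decaying variances. The whole slope function is then identified if and only if the class of measurement errors is quasi-analytic. For analytic errors we find the minimax rate over Sobolev balls up to logarithmic factors. Its exponent is the smaller of the error-free exponent and a harmonic measure of the arc. For smoother errors, such as squared exponential ones, an arbitrarily short arc gives the error-free rate with no logarithmic loss. One estimator attains these rates without knowing the arc or the smoothness of the error.
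\end{sciabstract}

\section*{Introduction}

Accelerometers record physical activity throughout the day, but they record it with error. Jadhav, Tekwe and Luan \cite{jadhav} relate a health outcome $Y$ to the true intensity curve $X(\cdot)$ by a functional linear model with slope $\beta(\cdot)$. They observe a proxy $W=X+\Ut$ and use the step count curve $Z$ as an instrument, through the concurrent model $X(t)=\theta(t)Z(t)+U(t)$. Their estimator first regresses $W$ on $Z$ and then regresses $Y$ on the fitted curve $\widehat\theta Z$.

A concurrent first stage acts locally in time. If $Z$ or $\theta$ vanishes on an interval, the regression of $Y$ on $Z$ does not involve the values of $\beta$ on that interval. The issue is a natural one for step counts, because people do not walk while they sleep. Instrumental variable methods for functional regression usually exclude it by requiring an injective cross-covariance between instrument and covariate \cite{florens,johannes,tekwe}. Without injectivity, regularized estimators recover the component of $\beta$ orthogonal to the null space \cite{babii}, and tests can be made robust to the lack of relevance \cite{seo}. The slope in the inactive hours is not recovered by these methods.

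The model contains a second source of information, which the two-step method discards. It is the first-stage residual $W-\theta Z=U+\Ut$. Regressing $Y$ on this residual gives an attenuated slope at every hour of the day. When $U$ is stationary, the attenuation bias is essentially as smooth as the covariance of $\Ut$, however rough $\beta$ may be. The instrument measures this bias during the active hours. If the bias is smooth enough, it can be continued from there to the rest of the day. The simulations in \cite{jadhav} suggest looking at this regime, since they pair a Brownian $U$ with a squared exponential measurement error.

We determine exactly when the continuation is possible, and how accurate it can be. Suppose that $\beta$ has Sobolev smoothness $s$, that the Fourier coefficients of $U$ are uncorrelated with variances of order $|j|^{-2u}$, and that those of $\Ut$ have variances $O(e^{-w(|j|)})$ for a nondecreasing $w$. Suppose also that the instrument is relevant on an arc $I$, in the sense of Assumption \ref{A4}. Put $\zeta=2s/(2s+2u+1)$, so that $n^{-\zeta}$ is the usual rate for an error-free covariate \cite{hall}. Under moment conditions, we prove the following for the minimax squared $L^2$ error.
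\begin{center}
\begin{tabular}{ll}
\hline
Measurement error & Best possible result\\
\hline
$\sum_j w(j)/j^2<\infty$ & $\beta$ is not identified\\
$\sum_j w(j)/j^2=\infty$, $w(j)/j\to0$ & identified, but slower than every power of $n$\\
$w(j)=\rho j$ & $n^{-\min\{\zeta,\,\omega_*\}}$, up to powers of $\log n$\\
$w(j)/j\to\infty$ & $n^{-\zeta}$\\
\hline
\end{tabular}
\end{center}
Here $\omega_*$ is the smallest value over the day of the harmonic measure of $I$ in a strip of half-width $\rho/2\pi$. The lower bounds hold for all estimators. For $u=1$ we also show that the two-step estimator is inconsistent in every one of these classes. Thus the possible improvement on \cite{jadhav} can be as large as the step from inconsistency to the error-free rate.

Several ingredients come from earlier work. Descary and Panaretos \cite{descary} use analyticity to separate two covariances, and Chakraborty and Panaretos \cite{chakraborty} apply this to regression with measurement error. In their setting the signal is smooth, the error has short range, and no instrument is used. Here it is the error that is smooth, and the two covariances cannot in general be separated. Kallus, Puli and Shalit \cite{kallus} learn a parametric confounding bias on the support of an experiment and extrapolate it, which is the closest idea to ours that we know. The role of harmonic measure in analytic continuation is classical; see \cite{trefethen}, and \cite{demanet} for extrapolation from noisy samples. The identification criterion rests on theorems of Levinson and Ingham \cite{ingham,koosis}. To our knowledge, neither the criterion nor the rates have been obtained before for functional regression with an instrument.

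\section{Methodology}

\subsection{Model}

Time of day is the circle $\T=\mathbb{R}/\mathbb{Z}$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the inner product and norm of $L^2(\T)$. We observe $n$ independent copies of $(Y,W,Z)$, where
\begin{align}\label{model}
Y=\ip{\beta}{X}+e,\qquad W(t)=X(t)+\Ut(t),\qquad X(t)=\theta(t)Z(t)+U(t).
\end{align}
The variables $Z,U,\Ut,e$ are centered and mutually independent. An intercept and nonzero means can be removed by differencing pairs of subjects. Write
$$\xi=U+\Ut=W-\theta Z,\qquad \varepsilon=\ip{\beta}{U}+e=Y-\ip{\beta}{\theta Z},\qquad v(t)=EZ(t)^2 .$$

\underline{Basis Expansion}: Let $\psi_0=1$, $\psi_j(t)=\sqrt2\cos2\pi jt$ and $\psi_{-j}(t)=\sqrt2\sin2\pi jt$ for $j\ge1$. For a fixed or random function $f$ we write $f_j=\ip{f}{\psi_j}$. Put $\jb=\max(1,|j|)$ and $\|f\|_\nu^2=\sum_j\jb^{2\nu}f_j^2$. The projection onto the frequencies $|j|\le m$ is $\Pi_m$.

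The data are linked to $\beta$ by two identities. Let $Tf=E\{Z\ip{W}{f}\}$. The first identity is the instrumental variable equation
\begin{align}\label{iv}
M_b(t):=E\{Z(t)(Y-\ip{W}{b})\}=T(\beta-b)(t).
\end{align}
For the second, let $\kappa_j=EU_j^2$ and $\widetilde\kappa_j=E\Ut_j^2$. If the $U_j$ are uncorrelated, the regression coefficient of $Y$ on $\xi_j$ is
\begin{align}\label{eta}
\eta_j:=\frac{E(\xi_jY)}{E\xi_j^2}=\frac{\kappa_j}{\kappa_j+\widetilde\kappa_j}\,\beta_j .
\end{align}
We call $\eta=\sum_j\eta_j\psi_j$ the attenuated slope and $d=\beta-\eta$ the attenuation bias.

\subsection{Three-Step Estimation Algorithm}

The algorithm uses the constants $s,u,a,A$ of Section \ref{s:asym}. Split the sample into two halves, and let $\En_1$ and $\En_2$ denote averages over them. We use the convention $0/0=0$.

\underline{Step 1}: Let $\widehat v(t)=\En_1Z(t)^2$. Let $\widehat\theta(t)$ be $\En_1\{W(t)Z(t)\}/\widehat v(t)$, clipped to $[-A,A]$. Define
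$$\widehat M_b(t)=\En_1\{Z(t)(Y-\ip{W}{b})\},\qquad Q(b)=\int\frac{\widehat M_b(t)^2}{\widehat v(t)}\,dt,$$
and let $\widetilde\beta$ minimize $Q$ over $\|b\|_s\le1$. This pilot estimate need not be consistent.

\underline{Step 2}: On the second half form the residuals $\widehat\xi=W-\widehat\theta Z$ and $\widehat\varepsilon=Y-\ip{\widetilde\beta}{\widehat\theta Z}$. With $p=\lfloor n^{1/(2s+2u+1)}\rfloor$, put
$$\widehat\eta_j=\frac{\En_2(\widehat\xi_j\,\widehat\varepsilon)}{\max\{\En_2\widehat\xi_j^{\,2},\ \jb^{-2u}/A\}},\qquad \widehat\eta=\sum_{|j|\le p}\widehat\eta_j\psi_j .$$

\underline{Step 3}: Let $m=\lceil(\log n)^2\rceil$ and $\tau_n=n^{-1/2}\log n$. For $r\ge0$ let
$$\mathcal K(r)=\{g=\Pi_mg:\ |g_j|\le\jb^{2u}e^{-r|j|}\log n\ \text{ for all }j\}.$$
Find the largest $r\in[0,\log n]$ for which some pair $(b,g)$ satisfies
\begin{align}\label{feas}
\|b\|_s\le1,\qquad Q(b)\le\tau_n^2,\qquad g\in\mathcal K(r),\qquad\|b-\widehat\eta-g\|_{-a}\le\tau_n .
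\end{align}
Let $(\widehat b,\widehat d)$ be such a pair, with $\widehat d=0$ if no $r$ is feasible. The estimate is
$$\widehat\beta=\widehat\eta+\widehat d .$$

\begin{remark}
Step 3 selects the smoothest correction that reconciles $\widehat\eta$ with the instrument. For each $r$ the constraints \eqref{feas} define a compact convex set, so the largest feasible $r$ is attained. Step 2 residualizes $Y$ as well as $W$, as in \cite{robinson}, so that the errors of Step 1 affect its bias only through products.
\end{remark}

\section{Asymptotic Properties}\label{s:asym}

Fix $s>1/2$, $u>1/2$, $A\ge12$, and an integer $a\ge u+1$. Fix an arc $I=[-\ell/2,\ell/2]$ with $0<\ell<1$, and a nondecreasing function $w:\{0,1,\dots\}\to[0,\infty)$.

\begin{assumption}\label{A1}
We have $\|\beta\|_s\le1$ and $Ee^4\le A$. For all $t$ and $j$,
$$|\theta(t)|\le A,\qquad v(t)\le A,\qquad EZ(t)^4\le Av(t)^2,\qquad E\xi_j^4\le A\jb^{-4u}.$$
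\end{assumption}

\begin{assumption}\label{A2}
The coefficients $U_j$ are uncorrelated, and $\kappa_j\ge\jb^{-2u}/A$.
\end{assumption}

\begin{assumption}\label{A3}
The measurement error satisfies $\widetilde\kappa_j\le Ae^{-w(|j|)}$.
\end{assumption}

\begin{assumption}\label{A4}
For all $f\in L^2(\T)$ we have $[f]_I\le A\|Tf\|$, where
$$[f]_I=\sup\{\ip{f}{\varphi}:\ \varphi\in C_c^\infty(\operatorname{int}I),\ \|\varphi\|_a\le1\}.$$
\end{assumption}

The coefficients $U_j$ are uncorrelated whenever $U$ is second-order stationary. The error $\Ut$ need not be stationary, and no variance is known. Assumption \ref{A4} says that the instrument is at most polynomially weak on $I$. It becomes less restrictive as $a$ grows, so requiring $a\ge u+1$ loses nothing. Outside $I$, both $Z$ and $\theta$ may vanish.

Let $\mathcal P(w)$ be the set of models \eqref{model} satisfying Assumptions \ref{A1}--\ref{A4}. Let $B$ be the whole circle, or any closed arc of positive length that is not contained in $I$. Write $\|f\|_B^2=\int_Bf^2$. The minimax squared error on $B$ is
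$$R_n=\inf\Big\{r>0:\ \text{some estimator }\check\beta\text{ has }\sup_{P\in\mathcal P(w)}P\big(\|\check\beta-\beta\|_B^2>r\big)\le\tfrac14\Big\}.$$
All $O_p$ statements are uniform over $\mathcal P(w)$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed quantities above and on $\rho$ and $C_0$ below.

\begin{theorem}\label{thm1}
The law of $(Y,W,Z)$ determines $\beta$ within $\mathcal P(w)$ if and only if
$$\sum_{j\ge1}\frac{w(j)}{j^2}=\infty .$$
If the sum is finite, two Gaussian members of $\mathcal P(w)$ give the same law to $(Y,W,Z)$ and have slopes that differ on $B$.
\end{theorem}

To state the rates, let $\rho>0$ and consider the periodic strip
$$\mathcal S=\{z\in\mathbb C/\mathbb Z:\ |\operatorname{Im}z|<\rho/2\pi\}.$$
Let $\omega$ be the continuous function on $\overline{\mathcal S}$ that is harmonic on $\mathcal S\setminus I$, equals $1$ on $I$, and equals $0$ on $\partial\mathcal S$. Thus $\omega(t)$ is the probability that planar Brownian motion started at $t$ hits $I$ before leaving the strip. Put
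$$\omega_B(\rho)=\min_{t\in B}\omega(t)\in(0,1),\qquad\zeta=\frac{2s}{2s+2u+1}.$$

\begin{theorem}\label{thm2}
If $w(j)\ge\rho j-C_0$ for all $j$ and some constant $C_0$, then
$$\|\widehat\beta-\beta\|_B^2=O_p\big\{n^{-\zeta}+(\log n)^Cn^{-\omega_B(\rho)}\big\}.$$
\end{theorem}

The estimator does not use $I$, $B$, $w$ or $\rho$. The next result shows that neither exponent can be improved.

\begin{theorem}\label{thm3}
For all large $n$ the following hold.\\
i) For every $w$, $R_n\ge cn^{-\zeta}$. This remains true if $X$ is observed without error.\\
ii) If $w(j)\le\rho j+C_0$ for all $j$ and some constant $C_0$, then
$$R_n\ge c(\log n)^{-2s-3}\,n^{-\omega_B(\rho)} .$$
Both bounds hold already in Gaussian submodels in which $U$ and $\Ut$ are stationary, and $\theta$ and the law of $Z$ are known.
\end{theorem}

\begin{theorem}\label{thm4}
i) If $w(j)/j\to\infty$, then $R_n\asymp n^{-\zeta}$, whatever the length of $I$.\\
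ii) Let $w(j)=\rho j$. If $\omega_B(\rho)>\zeta$, then $R_n\asymp n^{-\zeta}$. Otherwise $R_n$ equals $n^{-\omega_B(\rho)}$ up to powers of $\log n$.\\
iii) If $w(j)/j\to0$, then $n^\delta R_n\to\infty$ for every $\delta>0$.
\end{theorem}

Finally we compare with the two-step method. Its first step uses $W$ only through the product $WZ$, and its second step uses only $Y$ and $\widehat\theta Z$.

\begin{theorem}\label{thm5}
Let $u=1$ and let $w$ be arbitrary. There are two Gaussian members of $\mathcal P(w)$ that give the same law to $(Y,Z,WZ)$ and have slopes that differ on $B$. Hence every estimator based on these variables is inconsistent at one of them. This includes the two-step estimator of \cite{jadhav}, for any bases and any truncation levels chosen from these variables.
\end{theorem}

The proofs are given in the Appendix.

\section{Examples}

In the first two scenarios Assumptions \ref{A1}, \ref{A2} and \ref{A4} are in force.

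\underline{Scenario 1}: Let $U$ be a periodic Ornstein--Uhlenbeck process, so that $u=1$. Let $\Ut$ have the periodization of the covariance $\sigma\exp\{-(t-t')^2/(2l^2)\}$, so that we may take $w(j)=2\pi^2l^2j^2$. These are periodic analogues of the error processes simulated in \cite{jadhav}. The finite-rank instrument used there does not satisfy Assumption \ref{A4}. For an instrument that does, on an arc of any length, $\widehat\beta$ attains the error-free rate $n^{-2s/(2s+3)}$ on the whole day. By Theorem \ref{thm5}, the two-step estimator is not consistent throughout this class.

\underline{Scenario 2}: Let $w(j)=\rho j$. Lemma \ref{lem:omega} shows that, for $t\in\T\setminus I$,
\begin{align}\label{ombounds}
1-\frac2\rho\log\cot\frac{\pi\ell}4\ \le\ \omega(t)\ \le\ \frac{\sqrt2}{\cosh\{\pi^2\operatorname{dist}(t,I)/(2\rho)\}} .
\end{align}
Both cases of Theorem \ref{thm4}(ii) therefore occur. Take sixteen active hours, so $\ell=2/3$, and let $s=2$, $u=1$ and $B=\T$. The error-free rate $n^{-4/7}$ is attained when $\rho>\frac73\log3$. When $\rho\le1/2$, every estimator misses it by a power of $n$.

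\underline{Scenario 3}: The absence of correlation in Assumption \ref{A2} cannot be replaced by the bound $E\ip{U}{g}^2\asymp\|g\|_{-u}^2$. Identification can then fail even when the measurement error is a random constant.

To see this, let $f$ be smooth and supported outside $I$, with $\ip{f}{\psi_0}=1$. Let $\Sigma_0$ be diagonal with entries $\jb^{-2u}$, and put
$$\Sigma=\Sigma_0-\frac{\Sigma_0f\otimes\Sigma_0f}{\ip{f}{\Sigma_0f}}+\psi_0\otimes\psi_0 .$$
Then $\Sigma f=\psi_0$. The operator $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ is nonnegative, has trivial kernel, and differs from the identity by finite rank. Hence $\ip{g}{\Sigma g}\asymp\|g\|_{-u}^2$.

Take $Z=0$ outside $I$, Gaussian errors, and small $c,\sigma>0$. In one model let $U$ have covariance $\Sigma$, let $\Ut=0$, and let $\beta=c(1-\sigma)f$. In the other let $U$ have covariance $\Sigma-\sigma\psi_0\otimes\psi_0$, let $\Ut$ be a constant function with variance $\sigma$, and let $\beta=cf$. In both models $\xi$ has covariance $\Sigma$, $E(\xi\varepsilon)=c(1-\sigma)\psi_0$, and $Y=\varepsilon$. Choosing $Ee^2$ to equalize $E\varepsilon^2$ makes the two laws of $(Y,W,Z)$ identical.

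\section{Discussion}

In the model of \cite{jadhav}, the instrument need not carry information about every hour of the day. Under Assumption \ref{A2} it only has to pin down the attenuation bias, and the smoothness of the measurement error decides how far from the active hours this can be done. Long-range smooth error, which rules out methods based on short-range dependence, is the favorable case here.

The results concern fully observed periodic curves. Assumption \ref{A2} is a real restriction for activity data, and Scenario 3 shows that some condition of this kind is needed. The estimator requires $s$, $u$, $a$ and $A$, and we have not studied its finite-sample behavior. We have not determined the powers of $\log n$ in Theorem \ref{thm4}(ii), or the exact rates in the identified part of case (iii).

\appendix

\section{Proof of Theorem 1}

We first fix the design used in all lower bounds. Let $Z^0$ be the centered Gaussian process with independent coefficients of variance $(1+j^2)^{-1}$, and let $K$ be its covariance operator. Put
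\begin{align}\label{design}
\theta\equiv1,\qquad Z=1_IZ^0 .
\end{align}
Then $v\le\pi\coth\pi<4$, $EZ(t)^4=3v(t)^2$ and $Tf=1_IK(1_If)$. The operator $\mathcal L\varphi=\varphi-\varphi''/(4\pi^2)$ inverts $K$ and does not enlarge supports. For $\varphi\in C_c^\infty(\operatorname{int}I)$ we therefore have
$$\ip{f}{\varphi}=\ip{1_If}{K\mathcal L\varphi}=\ip{Tf}{\mathcal L\varphi}\le2\|Tf\|\,\|\varphi\|_2 .$$
Since $a\ge2$, Assumption \ref{A4} holds. Also $E\ip{Z}{f}^2\le\int_If^2$.

The next lemma shows that a sufficiently smooth change of slope can be hidden completely from the residual.

\begin{lemma}\label{lem:pair}
Let $f$ be even, with $|f_j|\le\jb^{-s-1}e^{-w(j)}$ for $j\ge0$. There are Gaussian models $P_+,P_-\in\mathcal P(w)$, with design \eqref{design} and stationary $U$ and $\Ut$, such that $\beta^+-\beta^-=f/4$. The Kullback--Leibler divergence between their laws of $(Y,W,Z)$ is at most $\frac1{32}\int_If^2$.
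\end{lemma}

\textbf{Proof}

For $j\ge0$ put
$$\eta_j=\tfrac14\jb^{-s-1},\qquad d_j^\pm=\tfrac18\big(\jb^{-s-1}e^{-w(j)}\pm f_j\big),\qquad\beta_j^\pm=\eta_j+d_j^\pm ,$$
and let $\beta_j^\pm=0$ for $j<0$. Then $0\le d_j^\pm\le\eta_je^{-w(j)}$, and $\|\beta^\pm\|_s^2\le\frac14(1+\pi^2/6)<1$. Let $U$ and $\Ut$ have independent Gaussian coefficients, with variances at the indices $j$ and $-j$ equal to
$$\kappa_j^\pm=\jb^{-2u}\eta_j/\beta_j^\pm,\qquad\widetilde\kappa_j^\pm=\jb^{-2u}d_j^\pm/\beta_j^\pm .$$
Then $\frac12\jb^{-2u}\le\kappa_j^\pm\le\jb^{-2u}$ and $\widetilde\kappa_j^\pm\le e^{-w(j)}$. Let $e$ be normal with variance $2-E\ip{\beta^\pm}{U}^2\in[1,2]$. All four assumptions hold.

Under both models the $\xi_j$ are independent with variances $\jb^{-2u}$, and $E\varepsilon^2=2$. Also $E(\xi_j\varepsilon)=\jb^{-2u}\eta_j$ for $j\ge0$, and $E(\xi_j\varepsilon)=0$ for $j<0$. Hence $(Z,\xi,\varepsilon)$ has the same law under both. Given $(Z,W)$, the two laws of $Y$ are normal with a common variance of at least $1$, and their means differ by $\ip{Z}{f}/4$. The divergence is therefore at most $E\ip{Z}{f}^2/32$. \hfill$\square$

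\medskip
\textbf{Proof of Theorem 1}

Suppose that $\sum_jw(j)/j^2=\infty$. We use Levinson's theorem in the following form \cite[Chapter VII]{koosis}. If $\mu$ is a nonzero finite complex measure on $\mathbb R$ with
$$\int_0^\infty\frac1{1+x^2}\log\frac1{|\mu|([x,\infty))}\,dx=\infty,$$
then the Fourier transform of $\mu$ does not vanish identically on any interval.

The law of $(Y,W,Z)$ determines $\theta$ on $\{v>0\}$. It therefore determines the joint law of $(Y,\xi)$, and hence $\eta$. It also determines $T$ and $T\beta=E(ZY)$. Let two members of $\mathcal P(w)$ have the same law, with slopes $\beta,\beta'$ and biases $d,d'$. Then $f=\beta-\beta'=d-d'$ is continuous and $Tf=0$. By Assumption \ref{A4}, $f$ vanishes on $I$.

From \eqref{eta} and Assumptions \ref{A2} and \ref{A3},
\begin{align}\label{dbound}
|d_j|\le|\beta_j|\min\{1,\ A^2\jb^{2u}e^{-w(|j|)}\},
\end{align}
and likewise for $d'$. Choose $\alpha\in(0,1)$ with $s-2u\alpha>1/2$. The inequality $\min(1,x)\le x^\alpha$ and the Cauchy--Schwarz inequality give $\sum_{|j|\ge k}|f_j|\lesssim e^{-\alpha w(k)}$. Apply Levinson's theorem to the measure that puts the $k$th complex Fourier coefficient of $f$ at the integer $k$. It gives $f=0$.

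Now suppose that $\sum_jw(j)/j^2<\infty$. We use the classical infinite convolution \cite{ingham}. Put $w_1(j)=w(j)+(s+1)\log\jb$ and $N_k=\lceil w_1(2^{k+1})\rceil$. Since $w$ is nondecreasing, $\sum_kN_k2^{-k}<\infty$. For each $k\ge k_0$ take $N_k$ independent uniform variables on $[-2^{-k},2^{-k}]$, and add all of them. The sum has an even density $f^0$, whose support is as short as we please when $k_0$ is large.

If $2^k\le|j|<2^{k+1}$ and $k\ge k_0$, each summand of level $k$ has a Fourier coefficient at $j$ of modulus at most $1/(2\pi)<e^{-1}$. Hence $|f^0_j|\lesssim e^{-w_1(|j|)}$. Choose $t_0$ in the interior of $B\setminus I$, and put $f(t)=c\{f^0(t-t_0)+f^0(t+t_0)\}$. For large $k_0$ and small $c$, this function satisfies the conditions of Lemma \ref{lem:pair}, vanishes on $I$, and does not vanish identically on $B$. The two resulting laws coincide. \hfill$\square$

\section{Proof of Theorem 2}

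By Minkowski's inequality, Assumption \ref{A1} gives $(E\|\xi\|^4)^{1/2}\le\sum_j(E\xi_j^4)^{1/2}\lesssim1$. By Jensen's inequality, $E\|U\|^4\le E\|\xi\|^4$. Hence $\|Z\|$, $\|W\|$, $\varepsilon$ and $Y$ have bounded fourth moments. Where $v(t)=0$ we have $Z(t)=0$ almost surely, so integrals involving $v$ or $\widehat v$ may be restricted to $\{v>0\}$.

\begin{lemma}\label{lem:step1}
We have $\int(\widehat\theta-\theta)^2v=O_p(1/n)$ and $Q(\beta)=O_p(1/n)$. Moreover, there is a random variable $\Xi_n=O_p(1/n)$ such that
$$\int M_b^2/v\le3Q(b)+\Xi_n\qquad\text{for all }\|b\|_s\le1 .$$
\end{lemma}

\textbf{Proof}

Let $\mathcal N=\{t:\ |\widehat v(t)/v(t)-1|>1/2\}$. Chebyshev's inequality gives $P(t\in\mathcal N)\lesssim1/n$, so the measure of $\mathcal N$ satisfies $E|\mathcal N|\lesssim1/n$.

Before clipping, $\widehat\theta(t)-\theta(t)=\En_1\{\xi(t)Z(t)\}/\widehat v(t)$ whenever $\widehat v(t)>0$. Given the instruments, its second moment is at most $CE\xi(t)^2/\{nv(t)\}$ for $t\notin\mathcal N$. Clipping does not increase the error, and it bounds the error by $2A$ on $\mathcal N$. Thus
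$$E\{\widehat\theta(t)-\theta(t)\}^2v(t)\lesssim\{E\xi(t)^2+1\}/n .$$
Integration gives the first claim.

Put $\Delta(t)=\sup_{\|b\|\le1}|\widehat M_b(t)-M_b(t)|/v(t)^{1/2}$. Then
$$E\Delta(t)^2\lesssim\frac{E\{Z(t)^2(Y^2+\|W\|^2)\}}{nv(t)}\lesssim\frac1n .$$
By the Cauchy--Schwarz inequality, $\widehat M_b^2/\widehat v\le\En_1(Y-\ip{W}{b})^2$ and $M_b^2/v\le C$ at every $t$. We use these bounds on $\mathcal N$. Since $M_\beta=0$,
$$Q(\beta)\le2\int\Delta^2+|\mathcal N|\,\En_1(Y-\ip{W}{\beta})^2=O_p(1/n).$$
Outside $\mathcal N$ we have $M_b^2/v\le3\widehat M_b^2/\widehat v+2\Delta^2$. The last claim follows with $\Xi_n=2\int\Delta^2+C|\mathcal N|$. \hfill$\square$

\begin{lemma}\label{lem:step2}
We have $\|\widehat\eta-\eta\|^2=O_p(n^{-\zeta})$ and $\|\widehat\eta-\eta\|_{-a}^2=O_p(1/n)$.
\end{lemma}

\textbf{Proof}

Condition on the first half of the sample. Since $Q(\widetilde\beta)\le Q(\beta)$, Lemma \ref{lem:step1} allows us to assume that
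$$\int(\widehat\theta-\theta)^2v\le L/n,\qquad\int M_{\widetilde\beta}^2/v\le L/n,$$
outside an event of arbitrarily small probability. Constants in this proof may depend on $L$. For a subject in the second half put $D=(\theta-\widehat\theta)Z$. Then
$$\widehat\xi=\xi+D,\qquad\widehat\varepsilon=\varepsilon+\ip{\beta-\widetilde\beta}{\theta Z}+\ip{\widetilde\beta}{D}.$$
We have $E\|D\|^2\le L/n$. By Minkowski's inequality,
$$(ED_j^4)^{1/4}\le A^{1/4}\int|\theta-\widehat\theta|\,|\psi_j|\,v^{1/2}\lesssim n^{-1/2}.$$
For $|j|\le p$ we have $\jb^{2u}\le n$, so $E\widehat\xi_j^{\,4}\lesssim\jb^{-4u}$. Also $E\widehat\varepsilon^{\,4}\lesssim1$.

Write $\sigma_j^2=\kappa_j+\widetilde\kappa_j$. Since $Z$ is centered and independent of $(\xi,\varepsilon)$,
$$E(\widehat\xi_j\widehat\varepsilon)-\sigma_j^2\eta_j=\int(\theta-\widehat\theta)\psi_jM_{\widetilde\beta}+E\{D_j\ip{\widetilde\beta}{D}\},\qquad E\widehat\xi_j^{\,2}-\sigma_j^2=ED_j^2 .$$
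Both differences are $O(1/n)$ uniformly in $j$, by the Cauchy--Schwarz inequality. The averages $\En_2(\widehat\xi_j\widehat\varepsilon)$ and $\En_2\widehat\xi_j^{\,2}$ have variances $O(\jb^{-2u}/n)$ and $O(\jb^{-4u}/n)$.

Since $\sigma_j^2\ge\jb^{-2u}/A$, the truncation of the denominator in $\widehat\eta_j$ does not move it away from $\sigma_j^2$. Using $|\eta_j|\le1$, we get
$$|\widehat\eta_j-\eta_j|\le A\jb^{2u}\big\{|\En_2(\widehat\xi_j\widehat\varepsilon)-\sigma_j^2\eta_j|+|\En_2\widehat\xi_j^{\,2}-\sigma_j^2|\big\}.$$
Therefore $E(\widehat\eta_j-\eta_j)^2\lesssim\jb^{2u}/n+\jb^{4u}/n^2\lesssim\jb^{2u}/n$. Finally $|\eta_j|\le|\beta_j|$, so
$$E\|\widehat\eta-\eta\|^2\lesssim\frac{p^{2u+1}}n+p^{-2s},\qquad E\|\widehat\eta-\eta\|_{-a}^2\lesssim\frac1n\sum_j\jb^{2u-2a}+p^{-2s-2a}.$$
The first bound is $O(n^{-\zeta})$. The second is $O(1/n)$ because $a\ge u+1$. \hfill$\square$

\begin{lemma}\label{lem:markov}
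If $g=\Pi_mg$, then $\sup_I|g|\lesssim m^{2a+2}[g]_I$.
\end{lemma}

\textbf{Proof}

Videnskii's inequality \cite[Section 5.1]{borwein} states that $\sup_I|g'|\le C_\ell m^2\sup_I|g|$ for real trigonometric polynomials of degree at most $m$. Hence there is an interval in $I$ of length $cm^{-2}$ on which $g$ has constant sign and $|g|\ge\frac12\sup_I|g|$. Let $\varphi$ be a fixed nonnegative smooth bump of height $1$, rescaled to this interval. Then $|\ip{g}{\varphi}|\gtrsim m^{-2}\sup_I|g|$ and $\|\varphi\|_a\lesssim m^{2a}$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2}

By \eqref{dbound}, $|d_j|\lesssim\jb^{2u}e^{-\rho|j|}$. For large $n$ it follows that $\Pi_md\in\mathcal K(\rho)$ and $\sup_\T|d-\Pi_md|\le1/n$. By Lemmas \ref{lem:step1} and \ref{lem:step2}, with probability tending to one, $\Xi_n\le\tau_n^2$ and the pair $(\beta,\Pi_md)$ satisfies \eqref{feas} with $r=\rho$. We work on this event. The selected value of $r$ is at least $\rho$, so $\widehat d\in\mathcal K(\rho)$.

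Put $g=\widehat d-\Pi_md$. Then
$$g=(\widehat b-\beta)-(\widehat b-\widehat\eta-\widehat d)+(\beta-\widehat\eta-\Pi_md).$$
By \eqref{iv}, Assumption \ref{A4}, Lemma \ref{lem:step1} and $v\le A$, we have $[\widehat b-\beta]_I\le A\|M_{\widehat b}\|\lesssim\tau_n$. The other two terms have seminorm at most $\tau_n$, because $[f]_I\le\|f\|_{-a}$. Lemma \ref{lem:markov} now gives
$$\sup_I|g|\le Cm^{2a+2}\tau_n=:m_1 .$$
Also $|\psi_j(z)|\le\sqrt2e^{\rho|j|}$ on $\overline{\mathcal S}$, and both $\widehat d$ and $\Pi_md$ lie in $\mathcal K(\rho)$. Hence
$$\sup_{\overline{\mathcal S}}|g|\le Cm^{2u+1}\log n=:m_2 .$$
The function $\log|g|-\omega\log m_1-(1-\omega)\log m_2$ is subharmonic on $\mathcal S\setminus I$ and nonpositive on its boundary. By the maximum principle,
$$|g(t)|\le m_1^{\omega(t)}m_2^{1-\omega(t)}\lesssim(\log n)^Cn^{-\omega(t)/2},\qquad t\in\T .$$
Since $\widehat\beta-\beta=(\widehat\eta-\eta)+g-(d-\Pi_md)$, the theorem follows from Lemma \ref{lem:step2}. \hfill$\square$

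\section{Proof of Theorem 3}

The map $z\mapsto\cos2\pi z$ sends $\mathcal S$ onto the open region $\mathcal E$ bounded by the ellipse with foci $\pm1$ and semi-axis sum $e^\rho$. The preimage of $\Gamma=[\cos\pi\ell,1]$ is $I$. Hence $\omega(z)=\Omega(\cos2\pi z)$, where $\Omega$ is harmonic on $\mathcal E\setminus\Gamma$ with boundary values $1$ on $\Gamma$ and $0$ on $\partial\mathcal E$.

We need functions for which the maximum principle used above is sharp. They are analogues of the Chebyshev polynomials.

\begin{lemma}\label{lem:cheb}
There is $R>1$ with the following property. For every integer $N\ge1$ and $\lambda=R^{-N}$, there is an even analytic function $F$ on $\mathcal S$, real on $\T$, such that
$$|F|\le\lambda^{\omega}\ \text{ on }\mathcal S,\qquad|F|\ge\tfrac12\lambda^{\omega}\ \text{ on }\T\setminus I .$$
\end{lemma}

\textbf{Proof}

The domain $\mathcal E\setminus\Gamma$ is doubly connected, with nondegenerate boundary components. It therefore has a conformal map $\Phi$ onto an annulus $\{1<|\Phi|<R\}$, with $|\Phi|\to1$ at $\Gamma$. Then $|\Phi|=R^{1-\Omega}$. Rotate $\Phi$ so that it is real at one real point. The maps $\Phi(x)$ and $\overline{\Phi(\bar x)}$ have the same modulus and agree at that point, so they coincide. In particular, $\Phi$ is real on the real points of its domain.

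Put $H=(\Phi^N+\Phi^{-N})/2$. Since $|\operatorname{Im}H|\le(|\Phi|^N-|\Phi|^{-N})/2$, the imaginary part of $H$ tends to zero at $\Gamma$. It vanishes at the other real points. By the Schwarz reflection principle, $H$ extends analytically to $\mathcal E$.

We have $|H|\le|\Phi|^N$ outside $\Gamma$, and so $|H|\le1$ on $\Gamma$ by continuity. At real points outside $\Gamma$, the numbers $\Phi^N$ and $\Phi^{-N}$ have the same sign, so $|H|\ge|\Phi|^N/2$. Take $F(z)=\lambda H(\cos2\pi z)$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 3}

We begin with (ii), and may assume $C_0\ge0$. Choose $N$ so that $n^{-1/2}/R<\lambda\le n^{-1/2}$, and take $F$ from Lemma \ref{lem:cheb}. Since $|F|\le1$ on $\mathcal S$, a shift of contour gives $|F_j|\le\sqrt2e^{-\rho|j|}$. Let $k=\lceil\rho^{-1}\log n\rceil$, so that $\sup_\T|F-\Pi_kF|\lesssim1/n$. Put
$$f=\tfrac12e^{-C_0}k^{-s-1}\,\Pi_kF .$$
Then $f$ is even and $|f_j|\le\jb^{-s-1}e^{-w(j)}$. Since $|F|\le n^{-1/2}$ on $I$, we have $\int_If^2\le1/n$ for large $n$. The $n$-sample laws from Lemma \ref{lem:pair} thus have divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

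The minimum of $\omega$ over $B$ is attained outside $I$, where $\omega$ is smooth. For large $n$ there is therefore a subarc of $B\setminus I$ of length $1/\log n$ on which $\omega\le\omega_B(\rho)+C/\log n$. On this subarc $|F|\gtrsim n^{-\omega_B(\rho)/2}$. Hence
$$\|\beta^+-\beta^-\|_B^2\gtrsim(\log n)^{-2s-3}\,n^{-\omega_B(\rho)} .$$
If $r<\|\beta^+-\beta^-\|_B^2/4$, the two events $\{\|\check\beta-\beta^\pm\|_B^2\le r\}$ are disjoint. They cannot both have probability at least $3/4$ under their respective laws, because the total variation distance would then be at least $1/2$. This proves (ii).

Part (i) is the usual hypercube argument, placed outside $I$. Use the design \eqref{design} and $\Ut=0$, so that $W=X$. Let $e$ be standard normal, and let the $U_j$ be independent normal variables with variances $\jb^{-2u}$. Fix an integer $q\ge\max(s,u)$. Let $\varphi$ be the $q$th derivative of a function in $C_c^\infty(0,1)$, scaled so that $\|\varphi\|=1$. Place $L\asymp p$ translates $\varphi_1,\dots,\varphi_L$ of $p^{1/2}\varphi(p\,\cdot)$ in $B\setminus I$, with disjoint supports.

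For $f=\sum_ix_i\varphi_i$ we have $\|f\|=|x|$ and $\|f\|_q\lesssim p^q|x|$, where $|x|$ is the Euclidean norm. Also $\|f\|_{-q}\lesssim p^{-q}|x|$, because $f$ is the $q$th derivative of a function of norm $O(p^{-q}|x|)$. H\"older's inequality then gives
$$\|f\|_s\lesssim p^s|x|,\qquad\|f\|_{-u}\lesssim p^{-u}|x| .$$
Take as slopes the functions $f$ with $x\in\{0,cp^{-s-1/2}\}^L$. They lie in the unit Sobolev ball when $c$ is small. Since $\ip{Z}{f}=0$, the divergence between any two of the $n$-sample laws is
$$\tfrac n2\|f-f'\|_{-u}^2\lesssim c^2np^{-2s-2u-1}L\lesssim c^2L .$$
The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov} provides at least $2^{L/8}$ of these vectors, any two of which differ in at least $L/8$ places. The corresponding slopes satisfy $\|f-f'\|_B^2\gtrsim c^2p^{-2s}$. For small $c$ and large $n$, Fano's inequality shows that every rule for choosing among them errs with probability at least $1/2$ under one of them. Thus $R_n\gtrsim p^{-2s}\asymp n^{-\zeta}$. \hfill$\square$

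\section{Proof of Theorem 4}

\begin{lemma}\label{lem:omega}
The bounds \eqref{ombounds} hold.
\end{lemma}

\textbf{Proof}

Let $G$ be the Green function of $\mathbb C\setminus\Gamma$ with pole at infinity. Since $\Gamma\subset[-1,1]$, $G$ dominates the Green function of $\mathbb C\setminus[-1,1]$, which equals $\rho$ on $\partial\mathcal E$. The maximum principle gives $1-\Omega\le G/\rho$ on $\mathcal E$. On $[-1,1]$ the largest value of $G$ is
$$G(-1)=\operatorname{arccosh}\frac{3+\cos\pi\ell}{1-\cos\pi\ell}=2\log\cot\frac{\pi\ell}4 .$$
This proves the lower bound.

For the upper bound, put $h=\rho/2\pi$ and $\delta=\operatorname{dist}(t,I)$. The rectangle $\{x+iy:\ |x-t|<\delta,\ |y|<h\}$ does not meet $I$. The harmonic function
$$\sqrt2\,\cos\Big(\frac{\pi y}{4h}\Big)\,\frac{\cosh\{\pi(x-t)/(4h)\}}{\cosh\{\pi\delta/(4h)\}}$$
is at least $1$ on the vertical sides and is nonnegative on the horizontal sides. It therefore dominates $\omega$ in the rectangle. Evaluate it at $t$. \hfill$\square$

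\medskip
\textbf{Proof of Theorem 4}

By Lemma \ref{lem:omega}, $\omega_B(\rho)\to1$ as $\rho\to\infty$, and $\omega_B(\rho)\to0$ as $\rho\to0$. In case (i), the hypothesis of Theorem \ref{thm2} holds for every $\rho$. Choose $\rho$ with $\omega_B(\rho)>\zeta$ and combine that theorem with Theorem \ref{thm3}(i). Case (ii) follows directly from Theorems \ref{thm2} and \ref{thm3}. In case (iii), the hypothesis of Theorem \ref{thm3}(ii) holds for every $\rho$, and we choose $\rho$ with $\omega_B(\rho)<\delta$. \hfill$\square$

\section{Proof of Theorem 5}

Use the design \eqref{design}. Let $U$ be an independent copy of $Z^0$, let $e$ be standard normal, and let $\Ut=0$. Any Gaussian $\Ut$ allowed by the assumptions would serve equally well. Choose a nonzero smooth $\varphi$ supported in the interior of $B\setminus I$, scaled so that $f=\mathcal L\varphi$ has $\|f\|_s\le1$. The slopes $f$ and $-f$ give two members of $\mathcal P(w)$ that differ on $B$.

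Since $f$ vanishes on $I$, we have $Y=\pm\ip{f}{U}+e$. For $t\in I$,
$$E\{U(t)\ip{f}{U}\}=(Kf)(t)=\varphi(t)=0 .$$
All variables are jointly Gaussian, so $Y$ is independent of $(Z,1_IW)$. The law of $Y$ is the same for both signs, and so is the law of $(Z,1_IW)$. Since $WZ=(1_IW)Z$, the two laws of $(Y,Z,WZ)$ coincide. \hfill$\square$

\end{document}
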